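\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title[Dimension-Free Shape Selection for the GGM]
{Scale Monotonicity and Dimension-Free Shape Selection for the Generalized Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized Gaussian mechanism (GGM) adds independent noise of shape $p\in[1,\infty]$ to each coordinate of a query. Zhang, Ould Haye and Zhao gave a Monte Carlo search for the best shape under $(\varepsilon,\delta)$-differential privacy. Their search covers a bounded interval of shapes and is shown to stop, without a bound on the number of steps, under two assumptions on its iterates. We remove these restrictions. If $b(p)$ is the minimum privacy-feasible scale, we prove that $\Gamma(1+1/p)\,b(p)$ is nondecreasing in $p$. As a consequence, a single list of $\lceil(\log 6)/\eta\rceil$ shapes contains one whose variance is within a factor $e^\eta$ of the optimum over $[1,\infty]$, for every dimension $d$, sensitivity vector, and privacy level. Every list with this property has at least $(\log 2)/\eta$ elements. The order $1/\eta$ is optimal for all absolute moments, and the upper bound extends to general scale-homogeneous criteria. We obtain a deterministic algorithm that returns an $e^\eta$-optimal, $(\varepsilon,\delta)$-differentially private GGM in $O(d)+\eta^{-3}\operatorname{poly}(\varepsilon,\log\frac{d}{\eta\delta(1-\delta)})$ real operations. The monotonicity also extends the known one-dimensional high-privacy limits of the optimal shape to every dimension.
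\end{abstract}

\maketitle

\section{Introduction}

Laplace, Gaussian, and uniform noise are the members $p=1$, $p=2$, and $p=\infty$ of the family of densities proportional to $\exp(-|x/b|^p)$. For each shape $p$, the requirement of $(\varepsilon,\delta)$-differential privacy fixes a minimum scale $b(p)$, and one would like to use the shape with the least resulting error. For vector-valued queries, $b(p)$ is defined through a $d$-dimensional integral, and the error is not known to be unimodal in $p$. How many shapes must be examined to be sure that none of the others is much better? Does this number grow with the dimension or as $\delta$ decreases? Can the selection be carried out efficiently and without sampling?

The generalized Gaussian mechanism was studied by \citet{Liu2019} and \citet{GaneshZhao2021}. Exact scale conditions are due to \citet{BalleWang2018} for Gaussian noise and to \citet{Vinterbo2022} for scalar symmetric log-concave noise. Vinterbo also proposed a grid search over $p$, although the multidimensional part of that work has been withdrawn. \citet{Rinberg2025} compared shapes empirically. For $\ell_2$ sensitivity, \citet{Wei2026} proved that Gaussian noise is asymptotically optimal in high dimension for small $\delta$, and found better spherical noise numerically in low dimension.

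The closest work is that of \citet{ZOZ2026}, whose formulation we adopt. Their Theorems~4.5 and~4.8 give, to our knowledge, the only previous global guarantee for this shape-selection problem. With probability at least $1-\alpha$, their interval-wise search returns a shape within a factor $e^\eta$ of the best in $[1,P_{\max}]$. Finite shapes above $P_{\max}$ are not covered. Termination is proved under their Assumptions~4.6 and~4.7, and the number of refinements is not bounded. Intervals are excluded by derivative bounds that depend on the dimension, and the authors name the cost in high dimension as a problem for future work. For $d\ge2$, each Monte Carlo certificate of feasibility needs more than $1/\delta$ samples, and the final guarantee is $(\varepsilon,\delta+\alpha)$-differential privacy.

We replace the derivative bounds by an exact ordering of the shapes. The underlying principle is due to \citet{Lehmann1988}: among log-concave location experiments, the more spread-out one is less informative. Such comparisons are preserved under products, a fact that goes back to Blackwell and is standard in privacy accounting \citep{DongRothSu2022,ZhuDongWang2022}. We show that generalized Gaussian densities of equal height at the origin are ordered in this way, and that the resulting reduction of shape selection to a finite list is optimal up to a constant.

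Our results are as follows.
\begin{enumerate}
\item The map $p\mapsto\Gamma(1+1/p)\,b(p)$ is nondecreasing on $[1,\infty]$ for every dimension, sensitivity vector, and privacy level (Theorem~\ref{thm:monotone}).

\item For the $m$-th absolute moment, one list of $\lceil\eta^{-1}\log\Gamma(m+2)\rceil$ shapes contains an $e^\eta$-optimal shape for every instance (Theorem~\ref{thm:list}). No list of size $o(1/\eta)$ does so, even if $\varepsilon>0$ is fixed (Theorem~\ref{thm:lower}).

\item A deterministic algorithm finds a privacy-feasible shape and scale that are $e^\eta$-optimal over all of $[1,\infty]$. It needs no assumptions on its iterates. Beyond an $O(d)$ preprocessing step, its cost is polylogarithmic in $d$ and $1/\delta$ (Theorem~\ref{thm:algorithm}).

\item We determine the high-privacy limit of the selection problem in every dimension when $\varepsilon/\delta$ has a finite limit. For absolute moments, the optimal shape tends to infinity only if $\varepsilon/\delta\to0$ and a single coordinate has nonzero sensitivity (Theorem~\ref{thm:limit}).
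\end{enumerate}

Section~\ref{sec:setup} fixes the definitions, and Section~\ref{sec:fixed} treats a single shape. Section~\ref{sec:selection} contains the main results on shape selection, Section~\ref{sec:limit} gives the high-privacy limit, and Section~\ref{sec:conclusion} lists what remains open. Longer proofs are in the appendices. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering\small
\caption{Main notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$H_\cE(\gamma)$, $\preceq_\omega$ & Hockey-stick curve of a pair $\cE$; comparison with error $\omega$.\\
$g_p$, $X_p$, $\Gamma_p$ & Unit-scale density; a variable with this density; $\Gamma(1+1/p)$.\\
$\xi_p$, $J_p$ & Score function $-g_p'/g_p$ and Fisher information.\\
$\cE_p(h)$ & Unit-scale noise paired with its shift by $h$.\\
$b(p)=b(p;\Delta)$ & Minimum privacy-feasible scale for the sensitivity vector $\Delta$.\\
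$\cL(p,b)=b^r\nu(p)$ & Scale-homogeneous criterion; $\widetilde\nu(p)=\nu(p)/\Gamma_p^r$.\\
$L_m(p,b)=b^mM_m(p)$ & The $m$-th absolute moment of one noise coordinate.\\
$\cP$, $\eta$ & A finite list of shapes and the logarithmic tolerance.\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
\label{sec:setup}

\subsection{Differential privacy and pairs of distributions}

For a pair $\cE=(P,Q)$ of probability measures with densities $f$ and $g$, put
\[
H_\cE(\gamma):=\sup_A\{P(A)-\gamma Q(A)\}=\int(f-\gamma g)_+,\qquad\gamma\ge0.
\]
A mechanism is $(\varepsilon,\delta)$-differentially private (DP) if $H_\cE(e^\varepsilon)\le\delta$ whenever $\cE$ consists of its output laws on two neighbouring datasets. For $\omega\ge0$, write
\begin{equation}
\label{eq:order}
\cE\preceq_\omega\cE'
\quad\text{if}\quad
H_\cE(\gamma)\le H_{\cE'}(\gamma)+\omega(1+\gamma)\quad\text{for all }\gamma\ge0.
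\end{equation}
This is a form of Le Cam's deficiency for pairs; see \citet{Torgersen1991}. The properties we need are proved in Appendix~\ref{app:setup}.

\subsection{The mechanism and its privacy-feasible scale}

Let $\Gamma_p:=\Gamma(1+1/p)$ and $\Gamma_\infty:=1$, so that $\frac12\le\Gamma_p\le1$. Let $X_p$ have density
\[
g_p(x)=\frac{e^{-|x|^p}}{2\Gamma_p}\quad(1\le p<\infty),
\qquad
g_\infty=\tfrac12\mathbf 1_{[-1,1]}.
\]
For finite $p$, the variable $|X_p|^p$ has the gamma distribution with shape $1/p$ and scale $1$. We set
\[
\xi_p(x):=p\operatorname{sgn}(x)|x|^{p-1},
\qquad
J_p:=\E\,\xi_p(X_p)^2=\frac{p^2\,\Gamma(2-1/p)}{\Gamma(1/p)}.
\]
For a query $q$ with values in $\R^d$, the GGM releases $q(D)+bZ$, where $Z$ has density $f_p(z)=\prod_{i=1}^dg_p(z_i)$. Let $\cE_p(h)$ be the pair with densities $f_p(z)$ and $f_p(z+h)$. For finite $p$,
\begin{equation}
\label{eq:loss}
H_{\cE_p(h)}(e^\varepsilon)=\E\bigl(1-e^{\varepsilon-\Lambda}\bigr)_+,
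\qquad
\Lambda=\sum_{i=1}^d\bigl(|Z_i+h_i|^p-|Z_i|^p\bigr).
\end{equation}
Suppose that the $i$-th coordinate of $q$ changes by at most $\Delta_i$ between neighbouring datasets. Put $\delta_{p,b}(h):=H_{\cE_p(h/b)}(e^\varepsilon)$ and
\[
b(p)=b(p;\Delta):=\inf\bigl\{b>0:\delta_{p,b}(h)\le\delta\text{ whenever }|h_i|\le|\Delta_i|\text{ for all }i\bigr\}.
\]
An \emph{instance} is a tuple $(d,\Delta,\varepsilon,\delta)$ with $d\ge1$, $\Delta\in[0,\infty)^d\setminus\{0\}$, $\varepsilon\ge0$, and $0<\delta<1$.

\subsection{Utility criteria and universal lists}

We regard $[1,\infty]$ as a compact interval through $p\mapsto1/p$. A scale-homogeneous criterion is a function $\cL(p,b)=b^r\nu(p)$, where $r>0$ and $\nu$ is positive and continuous on $[1,\infty]$. The main example is
\[
L_m(p,b)=\E|bX_p|^m=b^mM_m(p),\qquad
M_m(p)=\frac{\Gamma(1+(m+1)/p)}{(m+1)\Gamma_p},\qquad m>0.
\]
For $\eta>0$, a finite set $\cP\subset[1,\infty]$ is \emph{$\eta$-accurate} for an instance if
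\[
\min_{p\in\cP}\cL(p,b(p))\le e^\eta\inf_{p\in[1,\infty]}\cL(p,b(p)).
\]
It is an \emph{$\eta$-universal list} if it is $\eta$-accurate for every instance.

Running times count operations on real numbers. Arithmetic, comparison, integer part, $\exp$, $\log$, the gamma function, and the distribution function of $X_p$ each have unit cost. Unit-cost access to one-dimensional distribution functions is also assumed in the analysis of numerical accountants \citep{Ghazi2022}.

\section{The Scale for a Fixed Shape}
\label{sec:fixed}

\subsection{The scale as a norm of the sensitivity vector}

We use the theorem of \citet{Prekopa1973}: if $F(z,h)$ is jointly log-concave, then $h\mapsto\int F(z,h)\,dz$ is log-concave. The argument below parallels the proof that convolution bodies are convex \citep{Schmuckenschlager1992}. For $0\le\tau<1$, define
\[
\varphi_\tau(v):=v-\tau v(1-v),\qquad0\le v\le1.
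\]
This function is nondecreasing and $2$-Lipschitz.

\begin{proposition}[Contraction and norm property]
\label{prop:norm}
Let $p\in[1,\infty]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For $\gamma\ge1$ and $h\in\R^d$, we have $H_{\cE_p((1-\tau)h)}(\gamma)\le\varphi_\tau\bigl(H_{\cE_p(h)}(\gamma)\bigr)$.
\item For $\varepsilon\ge0$ and $0<\delta<1$, the map $\Delta\mapsto b(p;\Delta)$ is a norm on $\R^d$. It is invariant under permutations and nondecreasing in each $|\Delta_i|$. Moreover, $\delta_{p,b}(\Delta)\le\delta$ if and only if $b\ge b(p;\Delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have
\[
1-H_{\cE_p(h)}(\gamma)=\int\min\{f_p(z),\gamma f_p(z+h)\}\,dz.
\]
The integrand is jointly log-concave, so the integral is log-concave in $h$. It equals $1$ at $h=0$. With $v=H_{\cE_p(h)}(\gamma)$, its value at $(1-\tau)h$ is therefore at least $(1-v)^{1-\tau}\ge(1-v)(1+\tau v)$. This proves (i).

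The set $K=\{h:H_{\cE_p(h)}(e^\varepsilon)\le\delta\}$ is convex by log-concavity. It is a closed neighbourhood of $0$, because translation is continuous in $L^1$. It is bounded, because $H_{\cE_p(h)}(e^\varepsilon)\to1$ as $\|h\|\to\infty$. It is also invariant under permutations and sign changes. By convexity, $h\in K$ then implies $\prod_i[-|h_i|,|h_i|]\subset K$. Hence $b(p;\Delta)=\inf\{b>0:\Delta/b\in K\}$ is the norm with unit ball $K$, and (ii) follows.
\end{proof}

The reduction to the corner $\Delta$ in (ii) is Lemma~3.5 of \citet{ZOZ2026}. We shall also need the triangle inequality, both for rounding $\Delta$ and for the lower bound in Theorem~\ref{thm:lower}.

\subsection{Deterministic upper approximation of the scale}

Evaluating $\delta_{p,b}(\Delta)$ is a composition problem, for which fast accountants with additive errors in $\varepsilon$ and $\delta$ are known \citep{Gopi2021,Ghazi2022}. We need a relative error in the scale, at a cost that is uniform in $p$ and remains bounded as $\varepsilon\downarrow0$. Our routine combines three existing ideas: repeated squaring with rediscretization \citep{Ghazi2022}, piecewise linear approximation of hockey-stick curves \citep{Doroshenko2022}, and sparsification of likelihood ratios \citep{FengLiuLiu2024}. Proposition~\ref{prop:norm}(i) lets us charge each discretization error to a small change of scale. For $0<\kappa\le1$, put
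\begin{equation}
\label{eq:ell}
\ell_\kappa:=\varepsilon+\log\frac{d}{\kappa\,\delta(1-\delta)}.
\end{equation}

\begin{theorem}[Deterministic approximation of $b(p)$]
\label{thm:fixed}
Fix an instance and $0<\kappa\le1$. After $O(d+\ell_\kappa/\kappa)$ operations that do not depend on $p$, one can compute deterministically, for any $p\in[1,\infty)$, a number $\widehat b(p)$ with
\[
b(p)\le\widehat b(p)\le e^{4\kappa}b(p)
\]
in $O(\min\{d,\kappa^{-1}\}\,\kappa^{-1}\ell_\kappa^7)$ operations. The implied constants are absolute.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Monotonicity of the Scale Map and Shape Selection}
\label{sec:selection}

\subsection{The normalized scale map}

The variable $X_p/\Gamma_p$ has density $\frac12$ at the origin for every $p$. With this normalization, a smaller shape is always at least as private as a larger one.

\begin{theorem}[Monotonicity of the normalized scale]
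\label{thm:monotone}
Let $1\le p<p'\le\infty$. For every $d\ge1$ and $h\in\R^d$,
\begin{equation}
\label{eq:comparison}
\cE_p(\Gamma_ph)\preceq_0\cE_{p'}(\Gamma_{p'}h).
\end{equation}
Consequently, for every instance,
\[
\Gamma_p\,b(p)\le\Gamma_{p'}\,b(p').
\]
\end{theorem}

\begin{proof}
Let $Y=X_p/\Gamma_p$ and $Y'=X_{p'}/\Gamma_{p'}$, with densities $k_p$ and $k_{p'}$. Thus $k_p(y)=\frac12\exp(-|\Gamma_py|^p)$. Let $T$ be the odd increasing map for which $T(Y)$ has the law of $Y'$. Then $T'(y)=k_p(y)/k_{p'}(T(y))$, and we claim that $T'\le1$.

If $p'=\infty$, then $T'=2k_p\le1$. If $p'<\infty$, let $U_s$ denote a gamma variable with shape $s$. For $y>0$,
\[
\Prob\bigl(U_{1/p}\le(\Gamma_py)^p\bigr)=\Prob(|Y|\le y)=\Prob\bigl(U_{1/p'}\le(\Gamma_{p'}T(y))^{p'}\bigr).
\]
Since $U_{1/p}$ is distributed as $U_{1/p'}$ plus an independent nonnegative variable, this forces $(\Gamma_{p'}T(y))^{p'}\le(\Gamma_py)^p$. Hence $k_{p'}(T(y))\ge k_p(y)$, which proves the claim.

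Now let $d=1$ and, by symmetry, $h\ge0$. The claim gives $T(y+h)\le T(y)+h$. Therefore, for all $y\in\R$ and $\gamma\ge0$,
\[
\Prob(Y>y)-\gamma\Prob(Y>y+h)
\le\Prob(Y'>T(y))-\gamma\Prob(Y'>T(y)+h)
\le H_{\cE_{p'}(\Gamma_{p'}h)}(\gamma).
\]
The ratio $k_p(y)/k_p(y+h)$ is nondecreasing in $y$, so the supremum of the left side over $y$ is $H_{\cE_p(\Gamma_ph)}(\gamma)$. This proves \eqref{eq:comparison} for $d=1$. Lemma~\ref{lem:pairs}(ii) extends it to all $d$.

Finally, take $h=\Delta/(\Gamma_{p'}b(p'))$. By \eqref{eq:comparison} and Proposition~\ref{prop:norm}(ii), the scale $\Gamma_{p'}b(p')/\Gamma_p$ is feasible for the shape $p$.
\end{proof}

\begin{remark}[Sharpness of the normalization]
For $d=1$ and $\varepsilon=0$, the scale solves $\Prob(|X_p|\le\Delta/(2b))=\delta$. Hence $\delta\,\Gamma_pb(p)\to\Delta/2$ as $\delta\downarrow0$, for every $p$. It follows that, for $p<p'$, the supremum of $b(p)/b(p')$ over all instances is exactly $\Gamma_{p'}/\Gamma_p$.
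\end{remark}

\subsection{A universal list of shapes}

Put $\widetilde\nu(p):=\nu(p)/\Gamma_p^r$. Then
\begin{equation}
\label{eq:factor}
\cL(p,b(p))=\widetilde\nu(p)\,\bigl(\Gamma_pb(p)\bigr)^r.
\end{equation}
The first factor does not depend on the instance, and the second is nondecreasing. Any decrease of the objective must therefore come from $\widetilde\nu$. Define
\[
V:=\log\widetilde\nu(1)-\min_{p\in[1,\infty]}\log\widetilde\nu(p).
\]

\begin{theorem}[Universal list]
\label{thm:list}
Let $\eta>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $N=\max\{1,\lceil V/\eta\rceil\}$. The shapes
\[
p_j:=\min\{p:\widetilde\nu(p)\le e^{-j\eta}\,\widetilde\nu(1)\},\qquad j=0,\ldots,N-1,
\]
form an $\eta$-universal list.
\item For $L_m$, we have $V=\log\Gamma(m+2)$. In addition, the explicit list $\{\sqrt{n/j}:j=1,\ldots,n\}$ is $\eta$-universal for $L_m$ whenever $n\ge m(m+1)/\eta$.
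\end{enumerate}
\end{theorem}

\begin{proof}
(i) By continuity, $\widetilde\nu(p_j)=e^{-j\eta}\widetilde\nu(1)$. Given $p\in[1,\infty]$, let $j$ be the largest index with $p_j\le p$; it exists because $p_0=1$. Then $\widetilde\nu(p)\ge e^{-(j+1)\eta}\widetilde\nu(1)$. This follows from $p<p_{j+1}$ if $j<N-1$, and from $N\eta\ge V$ if $j=N-1$. Thus $\widetilde\nu(p_j)\le e^\eta\widetilde\nu(p)$. By \eqref{eq:factor} and Theorem~\ref{thm:monotone},
\[
\cL(p_j,b(p_j))\le e^\eta\cL(p,b(p)).
\]

(ii) With $s=1/p$,
\[
\widetilde\nu(p)=\frac{\Gamma(1+(m+1)s)}{(m+1)\Gamma(1+s)^{m+1}}.
\]
The digamma function $\psi$ satisfies $0<\psi'\le\pi^2/6<2$ on $[1,\infty)$. Hence, for $s>0$,
\[
0<\frac{d}{ds}\log\widetilde\nu=(m+1)\bigl[\psi(1+(m+1)s)-\psi(1+s)\bigr]\le2m(m+1)s.
\]
So $\widetilde\nu$ decreases strictly from $\Gamma(m+1)$ at $p=1$ to $1/(m+1)$ at $p=\infty$, which gives the value of $V$. Integration gives
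\begin{equation}
\label{eq:quadratic}
\log\widetilde\nu(p)-\log\widetilde\nu(p')\le m(m+1)\Bigl(\frac1{p^2}-\frac1{p'^2}\Bigr),\qquad p\le p'.
\end{equation}
For every $p'$, the explicit list contains a shape $p\le p'$ with $p^{-2}-p'^{-2}\le1/n$. We conclude as in (i).
\end{proof}

For the variance and $\eta=0.05$, the list in (i) has $\lceil20\log6\rceil=36$ shapes and covers $[1,\infty]$ in every dimension. At the same tolerance, \citet[Section~6.7]{ZOZ2026} report $5195$ search steps to certify the interval $[1,2]$ for one five-dimensional instance. The comparison is only indicative, since a search step and a scale evaluation are different units of work.

\begin{remark}[Other sensitivity sets]
Suppose that the query differences range over an arbitrary bounded set $\mathcal S\subset\R^d$ that does not depend on $p$, such as a Euclidean ball. By Proposition~\ref{prop:norm}(ii), the minimum scale is $\sup_{h\in\mathcal S}b(p;h)$. A supremum of nondecreasing functions is nondecreasing, so Theorems~\ref{thm:monotone} and~\ref{thm:list} remain valid, with the same lists.
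\end{remark}

\subsection{Optimality of the list size}

If the objectives had uniformly bounded second derivatives, a list of order $\eta^{-1/2}$ would suffice. The next theorem rules this out. Its proof uses one large coordinate together with many small ones, which makes the objective rise arbitrarily steeply just after any prescribed shape. Define
\[
R(p):=\log\nu(p)+\frac r2\log J_p,
\qquad
W:=R(1)-\inf_{1\le p<\infty}R(p).
\]

\begin{theorem}[Lower bound for universal lists]
\label{thm:lower}
Fix $\varepsilon>0$ and $\eta>0$. If $\cP$ is $\eta$-accurate for every instance with this value of $\varepsilon$, then
\[
|\cP|\ge W/\eta.
\]
For $L_m$, we have $W>0$ for every $m>0$, and $W/V\to1$ as $m\to\infty$. For the variance, the least size $N(\eta)$ of an $\eta$-universal list satisfies
\[
\frac{\log2}{\eta}\le N(\eta)\le\Bigl\lceil\frac{\log6}{\eta}\Bigr\rceil.
\]
\end{theorem}

\begin{proof}
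See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Deterministic selection with arbitrary accuracy}

Given $m>0$ and $0<\eta\le1$, set
\[
n=\Bigl\lceil\frac{2m(m+1)}\eta\Bigr\rceil,\qquad\kappa=\min\Bigl\{1,\frac\eta{8m}\Bigr\}.
\]
The algorithm applies Theorem~\ref{thm:fixed} to the shapes $\sqrt{n/j}$, $j=1,\ldots,n$. It returns a shape $\hat p$ among them that minimizes $L_m(p,\widehat b(p))$, together with the scale $\widehat b(\hat p)$.

\begin{theorem}[Unconditional near-optimality]
\label{thm:algorithm}
For every instance, the GGM with shape $\hat p$ and scale $\widehat b(\hat p)$ is $(\varepsilon,\delta)$-DP, and
\[
L_m\bigl(\hat p,\widehat b(\hat p)\bigr)\le e^\eta\inf_{p\in[1,\infty]}L_m(p,b(p)).
\]
The algorithm is deterministic and uses
\[
O(d)+O_m\bigl(\min\{d,\eta^{-1}\}\,\eta^{-2}\,\ell_\eta^7\bigr)
\]
operations, where $\ell_\eta$ is defined in \eqref{eq:ell}.
\end{theorem}

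\begin{proof}
Privacy holds because $\widehat b(\hat p)\ge b(\hat p)$. The list is $(\eta/2)$-universal by Theorem~\ref{thm:list}(ii). Replacing $b$ by $\widehat b$ multiplies each objective value by at most $e^{4m\kappa}\le e^{\eta/2}$. The preprocessing is performed once and is followed by $n=O_m(1/\eta)$ scale computations.
\end{proof}

The guarantee concerns the scale that is actually returned, so it includes the calibration error.

\section{High-Privacy Limits of the Optimal Shape}
\label{sec:limit}

Let $\varepsilon$ and $\delta$ tend to zero. For absolute moments, Theorem~5.5 of \citet{ZOZ2026} shows that the optimal shape tends to $1$ in every dimension if $\varepsilon/\delta\to\infty$. It treats the remaining regimes only for $d=1$, and their Appendix~D.5 shows that uniform noise is not optimal for $\Delta=(1,1)$, $m=2$, and small $\delta$. Theorem~\ref{thm:monotone} turns pointwise limits of the scale into uniform limits, which settles these regimes for every $\Delta$.

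Fix $\Delta\in[0,\infty)^d\setminus\{0\}$ and $a\in[0,\infty)$. For finite $p$, let $Z$ have density $f_p$, and put $S_p:=\sum_i\Delta_i\xi_p(Z_i)$. Define $B_a(p)$ as the solution $B>0$ of
\[
\E(S_p-aB)_+=B.
\]
The solution exists and is unique, because the left side is continuous, nonincreasing, and positive at $B=0$. Put $B_a(\infty):=\|\Delta\|_1/2$.

\begin{theorem}[Joint high-privacy limit in every dimension]
\label{thm:limit}
Let $\delta_n\downarrow0$ and $\varepsilon_n/\delta_n\to a\in[0,\infty)$. Let $b_n(p)$ be the minimum scale under $(\varepsilon_n,\delta_n)$-DP, and let $p_n^\star$ minimize $\cL(p,b_n(p))$ over $[1,\infty]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item We have $\delta_nb_n(p)\to B_a(p)$ uniformly on $[1,\infty]$. Every subsequential limit of $p_n^\star$ minimizes $\nu(p)B_a(p)^r$.
\item Let $\cL=L_m$. If $a=0$ and $\Delta$ has exactly one nonzero coordinate, then $p_n^\star\to\infty$. In every other case, $\limsup_np_n^\star<\infty$.
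\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

After normalization by the height of the density, the privacy-feasible scale of the GGM is monotone in the shape. For absolute moments, this reduces global shape selection to $\Theta(1/\eta)$ fixed-shape problems that can be chosen before the dimension, sensitivities, and privacy parameters are known. The result is a deterministic algorithm with an explicit operation count and no loss in $\delta$.

Some questions remain. For the variance, the constants $\log2$ and $\log6$ do not match. The lower bound concerns lists fixed in advance, and an adaptive search might need fewer scale evaluations. Finally, our operation counts are in real arithmetic; we have not analysed rounding errors or run experiments.

\appendix

\section{Comparison of Pairs}
\label{app:setup}

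For $\cE=(P,Q)$, write $\cE^*=(Q,P)$. The product $\cE\otimes\cF$ is formed componentwise. Merging outcomes of $\cE$ restricts the sets in the definition of $H_\cE$, so it produces a pair $\cE'\preceq_0\cE$. The reflection $z\mapsto-z-h$ exchanges the two laws in $\cE_p(h)$, so $\cE_p(h)$ and $\cE_p(h)^*$ have the same curve $H$.

\begin{lemma}[Reversal and products]
\label{lem:pairs}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If the inequality in \eqref{eq:order} holds for all $\gamma\ge1$, both for $\cE,\cE'$ and for their reversals, then $\cE\preceq_\omega\cE'$.
\item If $\cE\preceq_\omega\cE'$ and $\cF\preceq_{\omega'}\cF'$, then $\cE\otimes\cF\preceq_{\omega+\omega'}\cE'\otimes\cF'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $H_\cE(0)=1$ and the identity $H_\cE(\gamma)=1-\gamma+\gamma H_{\cE^*}(1/\gamma)$. For (ii), let $\cF$ have densities $f$ and $g$. Then
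\[
H_{\cE\otimes\cF}(\gamma)=\int_{\{f>0\}}f\,H_\cE(\gamma g/f),
\qquad
\int_{\{f>0\}}f\,(1+\gamma g/f)\le1+\gamma.
\]
Hence $\cE\otimes\cF\preceq_\omega\cE'\otimes\cF$. Replace the second factor in the same way.
\end{proof}

\section{Proofs for Section~\ref{sec:fixed}}
\label{app:fixed}

\subsection{Finite summaries of a pair}

Fix $0<\tau<1$ and $0<\zeta\le1/e$, and put $\lambda=\log(1/(\tau\zeta))$. A \emph{summary} of $\cE$ is a pair $\cE'$ on a finite set, obtained by merging outcomes of $\cE$, such that
\begin{equation}
\label{eq:summary}
H_{\cE'}(\gamma)\ge\varphi_\tau(H_\cE(\gamma))-\zeta(1+\gamma),\qquad\gamma\ge1,
\end{equation}
and such that the same inequality holds for the reversed pairs.

\begin{lemma}[Charging a summary to the scale]
\label{lem:absorb}
If $\cE_p(h)\preceq_\omega\cE$ and $\cE'$ is a summary of $\cE$, then $\cE_p((1-\tau)h)\preceq_{2\omega+\zeta}\cE'$.
\end{lemma}

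\begin{proof}
Let $\gamma\ge1$. Since $\varphi_\tau$ is nondecreasing and $2$-Lipschitz, Proposition~\ref{prop:norm}(i) gives
\[
H_{\cE_p((1-\tau)h)}(\gamma)
\le\varphi_\tau(H_\cE(\gamma))+2\omega(1+\gamma)
\le H_{\cE'}(\gamma)+(2\omega+\zeta)(1+\gamma).
\]
The identity in the proof of Lemma~\ref{lem:pairs}(i) shows that $\cE_p(h)^*\preceq_\omega\cE^*$, so the same bound holds for the reversed pairs. Apply Lemma~\ref{lem:pairs}(i).
\end{proof}

For $0<\sigma\le1$, let $\mathcal G_\sigma$ consist of $0$, $1$, and the points $(1+e^{-j\sigma/2})^{-1}$ with $j\in\mathbb Z$ and $|j|\le\lceil2\sigma^{-1}\log(1/\zeta)\rceil$. This grid has $O(\lambda/\sigma)$ points. If $v$ and $v'$ lie in the same closed cell of the grid, then
\begin{equation}
\label{eq:grid}
|v-v'|\le\sigma v(1-v)+\zeta.
\end{equation}
Indeed, the two end cells have length at most $\zeta$. On any other cell, the derivative $v(1-v)$ of the logistic function varies by a factor of at most $e^{\sigma/2}<2$.

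\begin{lemma}[Construction of summaries]
\label{lem:summary}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A pair on $n$ points has a summary on $O(\tau^{-1/2}\lambda)$ points, computable in $O(n\log n+\tau^{-1/2}\lambda)$ operations.
\item For $p<\infty$ and $t>0$, the one-dimensional pair $\cE_p(t)$ has a summary on $O(\tau^{-1}\lambda)$ points, computable in $O(\tau^{-1}\lambda^2)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the pair be $(P,Q)$, with mass functions $f,g$ and curve $H$. Discard outcomes with $f=g=0$, and sort the others by decreasing $f/g$. Put $A_\gamma=\{f>\gamma g\}$ and $c(\gamma)=Q(A_\gamma)$. Then $H(\gamma)=P(A_\gamma)-\gamma c(\gamma)$ is piecewise linear, with right derivative $-c(\gamma)$. Both $H$ and $c$ are nonincreasing and right-continuous, with values in $[0,1]$.

Let $\sigma=\sqrt\tau$. For each $v\in\mathcal G_\sigma$, cut $[1,\infty)$ at the first point where $H\le v$ and at the first point where $c\le v$, if these points exist. This gives $O(\lambda/\sigma)$ intervals $[\gamma_0,\gamma_1)$, the last one unbounded. On each interval, each of $H$ and $c$ stays in one cell. For $\gamma\in[\gamma_0,\gamma_1)$, two applications of \eqref{eq:grid} give
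\begin{align*}
H(\gamma)-\bigl[P(A_{\gamma_0})-\gamma Q(A_{\gamma_0})\bigr]
&=\int_{\gamma_0}^\gamma\bigl(c(\gamma_0)-c(x)\bigr)\,dx
\le\int_{\gamma_0}^\gamma\bigl(\sigma c(x)+\zeta\bigr)\,dx\\
&\le\sigma\bigl(H(\gamma_0)-H(\gamma)\bigr)+\zeta\gamma\\
&\le\tau H(\gamma)(1-H(\gamma))+\zeta(1+\gamma).
\end{align*}
The sets $A_{\gamma_0}$ are initial segments of the sorted list and can be found in one pass through the list and the grid. The same construction for the reversed pair gives final segments. Cut the list at the ends of all these segments, and merge the outcomes between consecutive cuts. Each selected set is a union of merged outcomes, so \eqref{eq:summary} holds in both directions.

(ii) Write $\overline G(x)=\Prob(X_p>x)$. For each $v\in\mathcal G_\tau$, find $x_v\in\R\cup\{\infty\}$ with $v-\zeta\le\overline G(x_v)\le v$. For $v\le\zeta$, take $x_v=\infty$. Otherwise, $O(\lambda)$ bisection steps on $[-\log(1/\zeta),\log(1/\zeta)]$ suffice, because $g_p\le1$ and $\overline G(x)\le e^{-x^p}\le e^{-x}$ for $x\ge1$. Partition $\R$ at the finite points $x_v$ and $-x_v-t$, and merge each interval into one outcome.

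Fix $\gamma\ge1$, and put $H=H_{\cE_p(t)}(\gamma)$. We may assume that $H>0$. Since $g_p(x+t)/g_p(x)$ is nonincreasing in $x$, the function
\[
w(u)=u-\gamma\,\overline G\bigl(\overline G^{-1}(u)+t\bigr),\qquad0\le u\le1,
\]
is concave, with $w(0)=0$ and maximum $H$. Let $u^*$ be a maximizer, so that $u^*\ge H$. Let $v$ be the largest grid point not exceeding $u^*$, and put $u=\overline G(x_v)$. By \eqref{eq:grid}, $0\le u^*-u\le\tau u^*(1-u^*)+2\zeta$. Concavity gives
\[
w(u)\ge\frac u{u^*}H\ge H-\tau H(1-u^*)-2\zeta\ge\varphi_\tau(H)-\zeta(1+\gamma).
\]
The value $w(u)$ is attained by the set $(x_v,\infty)$, which proves \eqref{eq:summary}. The partition is invariant under $x\mapsto-x-t$, so the reversed inequality holds as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Write $\ell=\ell_\kappa$, and note that $\ell\ge\log4$.

\medskip
\noindent\emph{Rounding the sensitivities.}
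Let $\Delta_i'$ be the least number of the form $\|\Delta\|_\infty e^{-j\kappa}$, $j=0,1,\ldots$, that is at least $\max\{\Delta_i,\kappa\|\Delta\|_\infty/d\}$. Then
\[
\Delta_i\le\Delta_i'\le e^\kappa\bigl(\Delta_i+\kappa\|\Delta\|_\infty/d\bigr).
\]
By Proposition~\ref{prop:norm}(ii), $b(p;\|\Delta\|_\infty e_i)\le b(p;\Delta)$ for each coordinate vector $e_i$. The triangle inequality therefore gives
\begin{equation}
\label{eq:rounding}
b(p;\Delta)\le b(p;\Delta')\le e^\kappa(1+\kappa)\,b(p;\Delta)\le e^{2\kappa}b(p;\Delta).
\end{equation}
The vector $\Delta'$ has $O(\ell/\kappa)$ distinct entries. These entries, their multiplicities, and the norms $\|\Delta'\|_1$ and $\|\Delta'\|_\infty$ are computed in $O(d+\ell/\kappa)$ operations.

\medskip
\noindent\emph{Testing a scale.}
Set
\[
k=2\lceil\log_2d\rceil,\qquad
\theta=1-\tau=e^{-\kappa/(k+3)},\qquad
\zeta=\frac{\tau\,\delta(1-\delta)}{2\cdot5^{k+1}(1+e^\varepsilon)}.
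\]
Then $\tau^{-1}=O(\ell/\kappa)$ and $\lambda=O(\ell)$. Given $b>0$, put $t=\Delta'/b$. The pair $\cE_p(t)$ can be assembled from one leaf for each distinct entry of $t$. Repeated squaring produces the powers of each leaf that occur in the binary expansion of its multiplicity, and a balanced binary tree multiplies all these powers. The resulting circuit has height at most $k$ and $O(\min\{d,\ell^2/\kappa\})$ nodes.

We evaluate the circuit approximately. At a leaf, apply Lemma~\ref{lem:summary}(ii) and then Lemma~\ref{lem:summary}(i). At an internal node, multiply the two stored pairs and apply Lemma~\ref{lem:summary}(i). We claim that the pair $\widehat\cE$ stored at a node of height at most $j$, which represents a subvector $t'$ of $t$, satisfies
\begin{equation}
\label{eq:invariant}
\cE_p(\theta^{j+2}t')\preceq_{5^{j+1}\zeta}\widehat\cE\preceq_0\cE_p(t').
\end{equation}
The right relation is preserved by products and by merging. At a leaf, two applications of Lemma~\ref{lem:absorb} give the left relation for $j=0$, with error $3\zeta$. Larger $j$ then follow from Proposition~\ref{prop:norm}(i) and Lemma~\ref{lem:pairs}(i). At an internal node, induction and Lemma~\ref{lem:pairs}(ii) compare $\cE_p(\theta^{j+1}t')$ with the product of the stored pairs, with error $2\cdot5^j\zeta$. Lemma~\ref{lem:absorb} then gives the left relation with error $4\cdot5^j\zeta+\zeta\le5^{j+1}\zeta$. This proves \eqref{eq:invariant}.

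Accept $b$ if the pair at the root satisfies $H_{\widehat\cE}(e^\varepsilon)\le\delta$, and reject it otherwise. If $b$ is rejected, the right relation in \eqref{eq:invariant} gives $b<b(p;\Delta')$. If $b$ is accepted, the left relation gives
\[
H_{\cE_p(\theta^{k+2}t)}(e^\varepsilon)\le\delta+\tfrac12\tau\delta(1-\delta).
\]
One more application of Proposition~\ref{prop:norm}(i) yields
\[
H_{\cE_p(\theta^{k+3}t)}(e^\varepsilon)\le\varphi_\tau(\delta)+\tau\delta(1-\delta)=\delta.
\]
Thus acceptance implies $b(p;\Delta')\le e^\kappa b$.

Every pair that is formed has $O(\tau^{-1}\lambda^2)=O(\ell^3/\kappa)$ points. A node therefore costs $O(\ell^4/\kappa)$ operations, and a test costs $O(\min\{d,\kappa^{-1}\}\kappa^{-1}\ell^6)$.

\medskip
\noindent\emph{Bisection.}
We start from the bracket
\[
b_-:=\frac{\|\Delta'\|_\infty}{\varepsilon-2\log(1-\delta)}\le b(p;\Delta')\le\frac{\|\Delta'\|_1}\delta=:b_+.
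\]
To verify it, note that $b(1;\Delta')\le b(p;\Delta')\le2b(\infty;\Delta')$ by Theorem~\ref{thm:monotone}, whose proof does not use the present theorem. For a scalar shift $x\ge\varepsilon$, the half-line $((\varepsilon-x)/2,\infty)$ shows that $H_{\cE_1(x)}(e^\varepsilon)\ge1-e^{(\varepsilon-x)/2}$. Hence $b(1;\Delta')\ge b_-$. Also $b(\infty;e_i)=1/(2\delta)$, so the triangle inequality gives $2b(\infty;\Delta')\le b_+$.

Test $\sqrt{b_-b_+}$, and let it replace $b_+$ if it is accepted and $b_-$ if it is rejected. This preserves $b_-\le b(p;\Delta')\le e^\kappa b_+$. Initially $\log(b_+/b_-)=O(\ell)$, so after $O(\log(\ell/\kappa))=O(\ell)$ tests we have $b_+\le e^\kappa b_-$. Return $\widehat b(p)=e^\kappa b_+$. Then
\[
b(p;\Delta')\le\widehat b(p)\le e^{2\kappa}b(p;\Delta'),
\]
and \eqref{eq:rounding} completes the proof. \qed

\section{Proofs for Section~\ref{sec:selection}}
\label{app:lower}

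\subsection{Two extreme sensitivity vectors}

Fix $\varepsilon>0$. Let $\beta_\delta(p)$ be the minimum scale for $d=1$ and $\Delta=1$. The hockey-stick divergence between $N(0,1)$ and $N(\mu,1)$ at level $e^\varepsilon$ is
\begin{equation}
\label{eq:gaussian}
\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu),\qquad\mu>0,
\end{equation}
where $\Phi$ is the standard normal distribution function \citep{BalleWang2018}. It increases strictly from $0$ to $1$. Let $1/\sigma_\delta$ be the value of $\mu$ at which it equals $\delta$.

Part (ii) of the next lemma is an instance of Le Cam's local asymptotic normality; see \citet{DongSuZhang2021} for the role of Fisher information in private query answering. We include a direct proof.

\begin{lemma}
\label{lem:extreme}
Fix $p\in[1,\infty)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item As $\delta\downarrow0$, the ratio $\beta_\delta(p)/(\log(1/\delta))^{1-1/p}$ stays between two positive constants.
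\item Let $\mathbf v_n=(n^{-1/2},\ldots,n^{-1/2})\in\R^n$. For fixed $\delta$, we have $b(p;\mathbf v_n)\to\sigma_\delta\sqrt{J_p}$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t>0$, the loss $|z+t|^p-|z|^p$ is nondecreasing in $z$. Take $x=(\log(1/\delta))^{1/p}$ and $t=\varepsilon/(p(2x)^{p-1})$. For small $\delta$ we have $t\le x$, so the loss is at most $pt(2x)^{p-1}=\varepsilon$ for $z\le x$. By \eqref{eq:loss},
\[
H_{\cE_p(t)}(e^\varepsilon)\le\Prob(X_p>x)\le e^{-x^p}=\delta.
\]
Hence $\beta_\delta(p)\le1/t$.

Next take $x=(\frac12\log(1/\delta))^{1/p}$ and $t=2\varepsilon/(px^{p-1})$. The loss is at least $2\varepsilon$ for $z\ge x$, so
\[
H_{\cE_p(t)}(e^\varepsilon)\ge(1-e^{-\varepsilon})\Prob(X_p>x)\ge\tfrac12(1-e^{-\varepsilon})e^{-(x+1)^p}=\delta^{1/2+o(1)}.
\]
This exceeds $\delta$ for small $\delta$, and hence $\beta_\delta(p)>1/t$.

(ii) Fix $t>0$, and put $u=t/\sqrt n$. Write $|x+u|^p-|x|^p=u\xi_p(x)+r_u(x)$. As $u\to0$, we have $r_u(x)/u\to0$ for $x\ne0$, and $|r_u(x)/u|\le2p(1+|x|)^{p-1}$ for $u\le1$. Thus $\E\,r_u(X_p)^2=o(u^2)$.

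The function $\chi(u)=\E|X_p+u|^p$ has derivative $\chi'(u)=\int\xi_p(x)g_p(x-u)\,dx$. Therefore $\chi'(0)=0$ and, by dominated convergence, $\chi''(0)=-\int\xi_pg_p'=J_p$. It follows that $\E\,r_u(X_p)=J_pu^2/2+o(u^2)$. Consequently, $\sum_{i\le n}r_u(Z_i)\to t^2J_p/2$ in probability.

By the central limit theorem, the loss $\Lambda$ in \eqref{eq:loss} for the shift $t\mathbf v_n$ converges in law to $N(\mu^2/2,\mu^2)$, where $\mu=t\sqrt{J_p}$. This is the law of the loss for the Gaussian pair. The integrand in \eqref{eq:loss} is bounded and continuous, so $H_{\cE_p(t\mathbf v_n)}(e^\varepsilon)$ converges to \eqref{eq:gaussian}. Hence the scale $1/t$ is eventually feasible if $1/t>\sigma_\delta\sqrt{J_p}$, and eventually infeasible if $1/t<\sigma_\delta\sqrt{J_p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that
\begin{equation}
\label{eq:wall}
\text{for every }p\in[1,\infty),\text{ some }u\in\cP\cap[1,p]\text{ satisfies }R(u)\le R(p)+\eta.
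\end{equation}
Choose $p'\in(p,\infty)$ such that $\cP$ has no point in $(p,p')$. By Lemma~\ref{lem:extreme}(i),
\[
\rho_\delta:=\sqrt{\beta_\delta(p)/\beta_\delta(p')}\longrightarrow0\qquad(\delta\downarrow0).
\]
Let $\cP_0=(\cP\cap[1,p])\cup\{p\}$. This set is finite, so Lemma~\ref{lem:extreme}(ii) provides $n=n(\delta)$ with $|b(u;\mathbf v_n)/\sigma_\delta-\sqrt{J_u}|\le\delta$ for all $u\in\cP_0$. Consider the sensitivity vector
\[
\Delta^\delta=(A_\delta,\mathbf v_n)\in\R^{n+1},
\qquad
A_\delta=\frac{\sigma_\delta}{\sqrt{\beta_\delta(p)\beta_\delta(p')}}.
\]
Coordinates with zero shift integrate out of $H$. Proposition~\ref{prop:norm}(ii) therefore gives, for every shape $u$,
\[
\max\{A_\delta\beta_\delta(u),\,b(u;\mathbf v_n)\}\le b(u;\Delta^\delta)\le A_\delta\beta_\delta(u)+b(u;\mathbf v_n).
\]
By Theorem~\ref{thm:monotone} and $\frac12\le\Gamma_u\le1$,
\[
A_\delta\beta_\delta(u)\le2\sigma_\delta\rho_\delta\quad(u\le p),
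\qquad
A_\delta\beta_\delta(u)\ge\frac{\sigma_\delta}{2\rho_\delta}\quad(u\ge p').
\]
Hence, as $\delta\downarrow0$,
\[
\sigma_\delta^{-r}\cL\bigl(u,b(u;\Delta^\delta)\bigr)\longrightarrow
\begin{cases}
e^{R(u)},&u\in\cP_0,\\
\infty,&u\in\cP\setminus\cP_0.
\end{cases}
\]
For every $\delta$, the minimum of the objective over $\cP$ is at most $e^\eta$ times its value at $p$. Passing to the limit proves \eqref{eq:wall}.

Now let $y\in(R(1)-W,R(1)]$. Since $R$ is continuous on $[1,\infty)$, there is a least $p$ with $R(p)=y$, and $R\ge y$ on $[1,p]$. By \eqref{eq:wall}, some finite $u\in\cP$ satisfies $y\le R(u)\le y+\eta$. Thus the intervals $[R(u)-\eta,R(u)]$, with $u\in\cP$ finite, cover an interval of length $W$. This gives $|\cP|\,\eta\ge W$.

It remains to estimate $W$ for $L_m$. With $s=1/p$,
\[
R=\log\frac{\Gamma((m+1)s)}{\Gamma(s)}+\frac m2\log\frac{\Gamma(2-s)}{s^2\Gamma(s)},
\qquad
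\frac{dR}{ds}\Big|_{s=1}=(m+1)\bigl[\psi(m+2)-\psi(2)\bigr]>0.
\]
Hence $W>0$. For $m=2$, we have $M_2(1)J_1=2$ and $M_2(2)J_2=1$, so $W\ge\log2$. Together with Theorem~\ref{thm:list}, this gives the bounds on $N(\eta)$.

Finally, let $m\to\infty$. Both $V$ and $R(1)=\log\Gamma(m+1)$ are asymptotic to $m\log m$. At $p=\log m$, we have $\log M_m(p)\le\log\Gamma((m+1)/p)=O(m)$ and $J_p\le2p$, so $R(p)\le O(m\log\log m)$. Thus $W\ge(1-o(1))V$. Comparing the upper and lower bounds on the list size as $\eta\downarrow0$ gives $W\le V$. \qed

\section{Proofs for Section~\ref{sec:limit}}
\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:limit}(i)}

\noindent\emph{Pointwise convergence.}
Fix $p<\infty$ and $B>0$. Let $\Lambda_n$ be the loss in \eqref{eq:loss} for the shift $\delta_n\Delta/B$. Then $\Lambda_n/\delta_n\to S_p/B$ almost surely, and $|\Lambda_n|/\delta_n$ is bounded by a constant multiple of $\sum_i(1+|Z_i|)^{p-1}$. Since $(1-e^{\varepsilon_n-\Lambda_n})_+\le|\Lambda_n|$, dominated convergence gives
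\[
\delta_n^{-1}H_{\cE_p(\delta_n\Delta/B)}(e^{\varepsilon_n})\longrightarrow B^{-1}\E(S_p-aB)_+.
\]
The limit is greater than $1$ for $B<B_a(p)$ and less than $1$ for $B>B_a(p)$. Hence $\delta_nb_n(p)\to B_a(p)$. For $p=\infty$, the scale solves $1-\prod_i(1-\Delta_i/(2b))_+=\delta_n$, so $\delta_nb_n(\infty)\to\|\Delta\|_1/2$.

\medskip
\noindent\emph{Continuity of the limit.}
The function $\E(S_p-aB)_+-B$ is jointly continuous for finite $p$, by dominated convergence, and is strictly decreasing in $B$. Its root $B_a(p)$ is therefore continuous on $[1,\infty)$. For the endpoint $p=\infty$, we use
\[
\E|\xi_p(X_p)|=\frac1{\Gamma_p},
\qquad
\E|\xi_p(X_p)|^{1/2}=\frac{\sqrt p\;\Gamma(\frac12+\frac1{2p})}{\Gamma(1/p)}=O(p^{-1/2}).
\]
In particular, $S_p\to0$ in probability as $p\to\infty$. Put $Y_i=\Delta_i|\xi_p(Z_i)|$. Given the $Y_i$, the signs of the terms of $S_p$ are independent and symmetric, so Jensen's inequality gives $\E|S_p|\ge\E\max_iY_i$. Since
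\[
\max_iY_i\ge\sum_iY_i-\sum_{i<j}\sqrt{Y_iY_j}
\qquad\text{and}\qquad
|S_p|\le\sum_iY_i,
\]
we obtain $\E|S_p|\to\|\Delta\|_1$. By the symmetry of $S_p$,
\begin{equation}
\label{eq:B}
B_a(p)=\tfrac12\E|S_p|-\E\min\{(S_p)_+,\,aB_a(p)\}.
\end{equation}
Thus $B_a$ is bounded, and the last term tends to zero by bounded convergence. This proves $B_a(p)\to\|\Delta\|_1/2=B_a(\infty)$.

\medskip
\noindent\emph{Uniform convergence.}
By Theorem~\ref{thm:monotone}, each function $p\mapsto\Gamma_p\delta_nb_n(p)$ is nondecreasing. Monotone functions that converge pointwise to a continuous function on a compact interval converge uniformly. Hence $\delta_nb_n\to B_a$ uniformly, and $\delta_n^r\cL(p,b_n(p))$ converges uniformly to the continuous function $\nu(p)B_a(p)^r$. The assertion about minimizers follows. \qed

\subsection{Proof of Theorem~\ref{thm:limit}(ii)}

The limiting objective is $\widetilde\nu(p)(\Gamma_pB_a(p))^m$. If $a=0$ and only one coordinate of $\Delta$ is nonzero, then \eqref{eq:B} gives $\Gamma_pB_0(p)=\|\Delta\|_1/2$ for all $p$. Since $\widetilde\nu$ is strictly decreasing, the only minimizer is $\infty$, and (i) applies. This case recovers Theorem~5.5(iii) of \citet{ZOZ2026}.

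In every other case, we claim that there is $c>0$ such that
\begin{equation}
\label{eq:gain}
\Gamma_pB_a(p)\le\Bigl(1-\frac cp\Bigr)\frac{\|\Delta\|_1}2\qquad\text{for all large finite }p.
\end{equation}
Put $\pi_p=\Prob(X_p>1)$. Integrating $g_p$ over $[1,1+1/p]$ gives $\pi_p\ge e^{-e}/(2p)$. Note also that $\xi_p(x)\ge p$ for $x>1$.

Suppose that two coordinates, say $\Delta_1$ and $\Delta_2$, are positive. On the event $\{Z_1>1,\ Z_2<-1\}$, the first two terms of $S_p$ have opposite signs, and $|S_p|\le\sum_iY_i-2p\min\{\Delta_1,\Delta_2\}$. By \eqref{eq:B},
\[
B_a(p)\le\tfrac12\E|S_p|\le\frac{\|\Delta\|_1}{2\Gamma_p}-p\,\pi_p^2\min\{\Delta_1,\Delta_2\},
\]
which implies \eqref{eq:gain}.

Suppose instead that only $\Delta_1$ is positive and that $a>0$. For large $p$ we have $p\Delta_1\ge aB_a(p)$, so \eqref{eq:B} gives
\[
B_a(p)\le\frac{\Delta_1}{2\Gamma_p}-aB_a(p)\,\pi_p.
\]
Since $B_a(p)\to\Delta_1/2$, this again implies \eqref{eq:gain}.

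By \eqref{eq:quadratic} and \eqref{eq:gain}, the ratio of the limiting objective at $p$ to its value at $\infty$ is at most
\[
e^{m(m+1)/p^2}(1-c/p)^m,
\]
which is less than $1$ for large $p$. Thus $\infty$ is not a minimizer. By (i), no subsequence of $p_n^\star$ tends to $\infty$. \qed

\end{document}
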